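# Solution selection by the Levenberg-Marquardt method with Singular Scaling for nonlinear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Levenberg-Marquardt method with Singular Scaling (LMMSS) is used in the hope that, among the many solutions of a least-squares problem, it will find one of small seminorm. Its convergence theory gives rates but does not identify the limit. We determine how the limit is related to the solution of minimal seminorm, for analytic models and solutions at which the Jacobian has maximal rank. For zero residual there are exactly three possibilities: the distance between the two points is of second order in the initial error, it is of third order, or it is zero. It is zero if and only if the scaling matrix maps the level sets of the model onto an isoparametric family. In the other two cases the limit depends on the damping constant, so no other penalty independent of that constant describes it. For nonzero residual we compute the leading term of this distance. Beyond the stability threshold, we show that the iterates can leave the nearest solution and move to the one that needs the least damping.

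## 1 Introduction

We consider the nonlinear least-squares problem

$$
\min_{x\in\mathbb R^n}\ \phi(x):=\frac12\sum_{i=1}^m w_i\,(f_i(x)-b_i)^2, \tag{1}
$$

with model $f:\mathbb R^n\to\mathbb R^m$, data $b$, and weights $W=\operatorname{diag}(w_i)$, $w_i>0$. Our interest is in models whose Jacobian $J(x)$ has a nontrivial null space, so that solutions are not isolated. The LMMSS iteration of Boos, Gonçalves and Bazán [4] is

$$
\big(J(x_k)^TWJ(x_k)+\lambda_kL^TL\big)d_k=-\nabla\phi(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{2}
$$

where $L^TL$ may be singular. The iteration is called *pure* when $\alpha_k=1$. The choice $L=I$ gives the classic method.

Filippozzi, Boos, Gonçalves and Bazán [6] proved that (2) converges locally to some solution, under an error bound and a small-residual condition. In their examples, different matrices $L$ lead to different solutions with the same residual. This effect is the reason for using $L$. For a linear model, the limit minimizes $\|L(x-x_0)\|$ over the solution set, so a discrete derivative operator selects a smooth solution. We ask what is selected when the model is nonlinear.

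For $L=I$, regularization theory gives a sufficient condition. The Landweber and Levenberg-Marquardt iterations converge to the solution $x^\dagger$ nearest to $x_0$ if, in addition to the tangential cone condition, $\mathcal N(J(x^\dagger))\subset\mathcal N(J(x))$ for all nearby $x$ [7, 8, 9]. Without this *null-space condition*, upper bounds are known for related methods. Gradient descent ends at a distance comparable to the minimal one [12], and a Newton-type method for low-rank approximation misses the nearest solution by a second-order term [14]. Other authors enforce minimality by changing the step [5, 13].

For continuous flows, integrability of the row spaces of $J$ governs whether the limit depends on the path [10, 15]. Integrability does not make the limit the nearest solution, and it does not account for finite steps.

We give a necessary and sufficient condition, for singular and nonsingular $L$, together with the exact size of the error when it fails. Let $\delta$ be the initial error, and call the distance from the limit to the solution of minimal seminorm the *selection error*. For zero residual and $\lambda_k=\mu\|\nabla\phi(x_k)\|$, our main result, Theorem 5, divides all analytic models into three classes.

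1. If the level sets of $f$ are not equidistant in the seminorm, the selection error has order $\delta^2$.
2. If they are equidistant but not isoparametric, it has order $\delta^3$ for almost all weights.
3. If they are isoparametric, it is zero. This remains true for nonzero residuals and for all damping parameters and step sizes.

Isoparametric submanifolds have a rigid structure theory [3, 16, 17], so the third class is explicit. For $L=I$ it contains the models with constant null space, radial models and functions of matrix eigenvalues. If the rank of $J$ never drops, it reduces to the condition that $L\mathcal N(J(x))$ be constant. For such models the null-space condition is therefore necessary when $L=I$, and singular scaling weakens it.

A nonzero residual changes the selection error, and Theorem 1 gives its leading term. That term blows up at the stability threshold of the iteration. Theorem 3 treats the regime beyond the threshold, which is not covered by [6].

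Section 2 states the assumptions and definitions, and Section 3 collects auxiliary results. Section 4 contains the local analysis. The classification and the main theorem are proved in Section 5. Examples and final remarks follow in Sections 6 and 7.

## 2 Assumptions

We write $Q=L^TL$ and $G(x)=J(x)^TWJ(x)$. The derivative in the direction $u$ is denoted by $\partial_u$. If $\nabla\phi(x_k)=0$, we take $d_k=0$.

**Assumption 1.** The map $f$ is real analytic on $\mathbb R^n$, and $q:=\max_x\operatorname{rank}J(x)$ satisfies $1\le q<n$.

The set $\Omega=\{x\mid\operatorname{rank}J(x)=q\}$ is open, and its complement is the zero set of a nonzero analytic function. Hence $\Omega$ has full measure, and it is dense in every affine subspace that meets it.

**Assumption 2.** The matrix $L\in\mathbb R^{p\times n}$ has rank $p$, and $\mathcal N(J(x))\cap\mathcal N(L)=\{0\}$ for every $x$.

This is the completeness condition of [4, 6]. It makes (2) uniquely solvable for $\lambda_k>0$. Section 4 needs Assumptions 1 and 2 only near the solution considered.

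For $x\in\Omega$, define

$$
\mathcal V(x)=\mathcal N(J(x)),\qquad \mathcal H(x)=\{u\mid u^TQv=0\ \text{ for all } v\in\mathcal V(x)\}.
$$

The space $\mathcal V(x)$ is tangent to the level set of $f$ through $x$, and $Q$ is positive definite on it. Consequently,

$$
\mathbb R^n=\mathcal V(x)\oplus\mathcal H(x),\qquad \mathcal N(L)\subset\mathcal H(x),\qquad L\mathcal H(x)=(L\mathcal V(x))^\perp .
$$

Let $V(x)$ be the projector onto $\mathcal V(x)$ along $\mathcal H(x)$, and let $P(x)=I-V(x)$. Once a point $z\in\Omega$ is fixed, quantities without an argument are evaluated at $z$.

Points $x$ near $z$ with $f(x)=f(z)$ satisfy

$$
P(x-z)=O(\|x-z\|^2),\qquad \|L(x-z)\|\ge c\|x-z\| \tag{3}
$$

for some $c>0$. Let $x_0=z+s$ with $s\in\mathcal H(z)$. For these points,

$$
\|L(x-x_0)\|^2-\|Ls\|^2=\|L(x-z)\|^2-2s^TQP(x-z)\ge\big(c^2-O(\|s\|)\big)\|x-z\|^2 .
$$

So, for small $s$, the point $z$ is the unique minimizer of $\|L(x-x_0)\|$ on its level set in a fixed neighborhood of $z$. By the inverse function theorem, every starting point near that level set has this form for some $z$ on it. We therefore always write $x_0=z+s$, and the selection error is $\|x_\infty-z\|$.

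**Definition 1.** The *selection tensor* at $x\in\Omega$ is the bilinear map

$$
B_x(u,v)=(\partial_uV)(x)\,v,\qquad u,v\in\mathcal H(x).
$$

The model is *equidistant* with respect to $L$ if $B_x(u,u)=0$ for all $x\in\Omega$ and $u\in\mathcal H(x)$.

Differentiating $V^2=V$ shows that $B_x$ takes values in $\mathcal V(x)$. For a Riemannian submersion and $L=I$, it is O'Neill's integrability tensor [11], up to sign. Lemma 3(b) explains the word "equidistant".

A normal field $\xi$ on a submanifold of $\mathbb R^p$ is *parallel* if its derivatives along the submanifold are tangent. In that case $\partial_v\xi=-\mathcal S_\xi v$, where $\mathcal S_\xi$ is the symmetric shape operator. For small $\xi$, the points $y+\xi(y)$ form a *parallel submanifold*. A submanifold is *isoparametric* if it has local frames of parallel normal fields and the eigenvalues of $\mathcal S_\xi$ are constant for each parallel $\xi$ [16].

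**Definition 2.** The model is *isoparametric* with respect to $L$ if, near each $z\in\Omega$, the matrix $L$ maps the level set through $z$ onto an isoparametric submanifold of $\mathbb R^p$, and maps the nearby level sets onto open pieces of its parallel submanifolds.

## 3 Auxiliary Results

The first lemma allows us to pass between the components of $\Omega$.

**Lemma 1.** *The entries of $V(x)$ are quotients of analytic functions on $\mathbb R^n$, with denominators that do not vanish on $\Omega$. Either $B_x=0$ on all of $\Omega$, or $B_x\ne0$ for almost every $x$. The same alternative holds for the symmetric part of $B_x$.*

*Proof.* Let $C=J^TJ$, and let $\sigma_j$ be the $j$-th elementary symmetric function of its eigenvalues. Each $\sigma_j$ is a polynomial in the entries of $C$, and $\sigma_q>0$ on $\Omega$. On $\Omega$, the polynomial $\sum_{j=0}^q\sigma_{q-j}(-t)^j$ vanishes at the nonzero eigenvalues of $C$. Hence the orthogonal projector onto $\mathcal V$ is

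$$
\Pi=\sigma_q^{-1}\sum_{j=0}^q\sigma_{q-j}(-C)^j .
$$

Testing on $\mathcal V$ and on $\mathcal H$ gives $V=(\Pi Q\Pi+I-\Pi)^{-1}\Pi Q$. This proves the first claim.

The coefficients of $(u,v)\mapsto(\partial_{Pu}V)Pv$ are quotients of the same kind. The other claims follow because a nonzero analytic function on $\mathbb R^n$ is nonzero almost everywhere. ∎

Near $z\in\Omega$, the constant rank theorem gives $f=\hat f\circ\eta$. Here $\eta$ is a submersion into $\mathbb R^q$ with $\eta(z)=0$, and $\hat f$ is an immersion. Accordingly, $\phi=\hat\phi\circ\eta$. Let $Y(x):\mathbb R^q\to\mathcal H(x)$ be the inverse of $\eta'(x)|_{\mathcal H(x)}$, so that $Y\eta'=P$. Put

$$
\hat G=Y^TGY,\qquad \hat Q=Y^TQY,\qquad K_\lambda=Y(\hat G+\lambda\hat Q)^{-1}Y^T .
$$

The matrix $\hat G=\hat f'^{\,T}W\hat f'$ is positive definite and depends only on $\eta(x)$. Thus $K_\lambda(x)$ is smooth up to $\lambda=0$. It satisfies

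$$
K_\lambda(G+\lambda Q)u=u\qquad\text{for } u\in\mathcal H. \tag{4}
$$

**Lemma 2.** *For $x\in\Omega$ and $\lambda>0$, the LMMSS direction $d$ belongs to $\mathcal H(x)$, and*

$$
d=-Y(x)\big(\hat G(x)+\lambda\hat Q(x)\big)^{-1}\nabla\hat\phi(\eta(x)). \tag{5}
$$

*Proof.* Multiplying the linear system in (2) by $v^T$, with $v\in\mathcal V(x)$, gives $\lambda v^TQd=0$. Now apply (4) and $Y^T\nabla\phi=\nabla\hat\phi$. ∎

**Lemma 3.** *Let $z\in\Omega$.*

*(a) If $v\in\mathcal N(L)$, then $B(\cdot,v)=0$.*

*(b) For $e\in\mathbb R^q$ and $v\in\mathcal V$, we have $e^T(\partial_v\hat Q)e=2\,v^TQ\,B(Ye,Ye)$.*

*(c) If the model is equidistant, then $V(z+s)s=0$ for all small $s\in\mathcal H(z)$.*

*(d) If $B_x=0$ on $\Omega$, then $\mathcal H(x)=\mathcal H(z)$ for every $x\in(z+\mathcal H(z))\cap\Omega$.*

*Proof.* (a) For such $v$, we have $V(x)v=0$ for all $x\in\Omega$.

(b) Consider the vector fields $U(x)=Y(x)e$ and $Z(x)=V(x)v$. Since $\eta'U$ and $\eta'Z$ are constant, $\partial_ZU-\partial_UZ$ lies in $\mathcal V$. Differentiating $U^TQZ=0$ and $VU=0$ along $U$, we obtain

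$$
\tfrac12\partial_Z(U^TQU)=U^TQ\,\partial_UZ=-Z^TQ\,\partial_UU=-Z^TQV\partial_UU=Z^TQ\,B(U,U).
$$

(c) Let $a(t)=V(z+ts)s$. Then $s-a(t)\in\mathcal H(z+ts)$, so

$$
a'(t)=B_{z+ts}\big(s-a(t),\,s-a(t)\big)+O(\|a(t)\|)=O(\|a(t)\|).
$$

Since $a(0)=0$, Gronwall's inequality gives $a=0$.

(d) Let $s,u\in\mathcal H(z)$, with $s$ small, and put $a(t)=V(z+ts)u$. By (c), $s\in\mathcal H(z+ts)$. Hence $a'=B_{z+ts}(s,u-a)+O(\|a\|)$, and again $a=0$.

Thus $V(x)u$ vanishes on a relatively open subset of $z+\mathcal H(z)$. By Lemma 1, its numerator vanishes on that whole affine subspace. The conclusion follows because both spaces have dimension $q$. ∎

The number $e^T\hat Qe=\|LYe\|^2$ measures the squared seminorm distance to a neighboring level set. By (b), equidistance means that it is locally constant along level sets. For $L=I$, this says that $JJ^T$ is locally constant along level sets.

The next lemma measures how far one step moves along the level sets.

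**Lemma 4.** *For $x$ near $z\in\Omega$ and $d\in\mathcal H(x)$, we have $Vd=O(\|x-z\|\|d\|)$ and*

$$
Vd=-B\big(P(x-z),Pd\big)+O\Big(\big(\|V(x-z)\|+\|x-z\|^2\big)\|d\|\Big).
$$

*The constants are locally uniform in $z$.*

*Proof.* Since $V(x)d=0$,

$$
Vd=(V(z)-V(x))d=-(\partial_{x-z}V)d+O(\|x-z\|^2\|d\|).
$$

This gives the first estimate. Replacing $x-z$ by $P(x-z)$ costs $O(\|V(x-z)\|\|d\|)$. By the first estimate, replacing $d$ by $Pd$ costs $O(\|x-z\|^2\|d\|)$. ∎

Finally, varying the weights detects the whole tensor $B$, including its skew part.

**Lemma 5.** *Fix $\lambda\ge0$ and $z\in\Omega$ with $B_z\neq0$. For almost every $W$, the quadratic map $s\mapsto B(s,K_\lambda Qs)$ on $\mathcal H$ differs from any quadratic map fixed in advance.*

*Proof.* The map is analytic in $W$, so it suffices to show that it is not constant. Put $h_i=K_\lambda\nabla f_i(z)$. These vectors span $\mathcal H$, because $JY$ has rank $q$. Moreover, $\partial K_\lambda/\partial w_i=-h_ih_i^T$.

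If the map were constant, we would have

$$
(h_i^TQs)\,B(s,h_i)=0\qquad\text{for all } s\in\mathcal H .
$$

One of the two linear factors must then vanish identically. If it is the first, taking $s=h_i$ gives $Lh_i=0$, and the second also vanishes by Lemma 3(a). Thus $B(\cdot,h_i)=0$ for all $i$, a contradiction. ∎

## 4 Local analysis

Throughout this section, $z\in\Omega$ is a stationary point of $\phi$ and the iteration is pure. Put $\hat H=\nabla^2\hat\phi(0)$. For damping $\lambda$, the linearized iteration on $\mathcal H$ is

$$
T=I-K_\lambda\nabla^2\phi(z).
$$

It satisfies $TY=Y\hat T$, where $\hat T=I-(\hat G+\lambda\hat Q)^{-1}\hat H$. In particular, $T$ is diagonalizable with real eigenvalues.

All these eigenvalues are below $1$ exactly when $\hat H$ is positive definite. In that case the stationary points near $z$ form the level set of $f$ through $z$, and they are local minimizers.

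### 4.1 Residuals below the stability threshold

**Theorem 1.** *Let $\lambda_k=\lambda+\mu\|\nabla\phi(x_k)\|$, where $\lambda,\mu\ge0$ are not both zero. Suppose that the eigenvalues $\tau_i$ of $T$ lie in $]-1,1[$. If $x_0=z+s$ with $s\in\mathcal H$ small, then $\{x_k\}$ converges to a solution $x_\infty$, and*

$$
x_\infty-z=E(s)+O(\|s\|^3),\qquad E(s)=\sum_{i,j}\frac{1-\tau_j}{1-\tau_i\tau_j}\,B(s_i,s_j). \tag{6}
$$

*Here $s=\sum_is_i$ and $Ts_i=\tau_is_i$. The map $E$ vanishes identically if and only if $B(s,s-Ts)=0$ for all $s\in\mathcal H$.*

*Proof.* First let $x_0$ be any point near $z$. Put $\delta=\|x_0-z\|$ and $\eta_k=\eta(x_k)$. By (5), as long as $x_k$ is near $z$,

$$
d_k=Y(\hat T-I)\eta_k+O(\|x_k-z\|\|\eta_k\|),\qquad
\eta_{k+1}=\hat T\eta_k+O(\|x_k-z\|\|\eta_k\|). \tag{7}
$$

Choose a norm on $\mathbb R^q$ and a number $\theta$ with $\|\hat T\|<\theta<1$. In a small fixed neighborhood of $z$, we have $\|\eta_{k+1}\|\le\theta\|\eta_k\|$. For small $\delta$, induction therefore gives

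$$
\|\eta_k\|+\|d_k\|=O(\delta\theta^k),\qquad \|x_k-z\|=O(\delta). \tag{8}
$$

Hence the sequence converges, and $f(x_\infty)=f(z)$.

Now let $x_0=z+s$ with $s\in\mathcal H$. From (7) and (8), $\eta_k=\hat T^k\eta_0+O(\delta^2\theta^k)$. Since $Y\eta(x)=P(x-z)+O(\|x-z\|^2)$, it follows that

$$
P(x_k-z)=T^ks+O(\delta^2),\qquad Pd_k=(T-I)T^ks+O(\delta^2\theta^k).
$$

The first estimate of Lemma 4 gives $V(x_k-z)=\sum_{j<k}Vd_j=O(\delta^2)$. The second then gives

$$
Vd_k=B\big(T^ks,(I-T)T^ks\big)+O(\delta^3\theta^k).
$$

Summing the geometric series yields $V(x_\infty-z)=E(s)+O(\delta^3)$. By (3), $x_\infty-z=O(\delta^2)$, and a second use of (3) gives $P(x_\infty-z)=O(\delta^4)$. This proves (6).

The last claim follows from $E(s)=\sum_kB(T^ks,(I-T)T^ks)$ and $E(s)-E(Ts)=B(s,s-Ts)$. ∎

**Remark 1.** If $Ts=\tau s$, then $E(s)=B(s,s)/(1+\tau)$. A residual that moves $\tau$ toward $-1$ therefore amplifies this term without bound. For an equidistant model,

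$$
E(s)=\sum_{i<j}\frac{\tau_i-\tau_j}{1-\tau_i\tau_j}\,B(s_i,s_j).
$$

With $\lambda=0$, this vanishes for zero residual, but a nonzero residual can make it nonzero.

### 4.2 Zero residual

For zero residual and vanishing damping we have $T=0$, and the next term of the expansion is needed.

**Theorem 2.** *Let $b=f(z)$ and $\lambda_k=\mu\|\nabla\phi(x_k)\|$ with $\mu>0$. For $x_0=z+s$ with $s\in\mathcal H$ small,*

$$
x_\infty-z=V\,V(z+s)s-\tfrac12B\big(s,K_0J^TWf''(s,s)\big)-\mu\|Gs\|\,B(s,K_0Qs)+O(\|s\|^4). \tag{9}
$$

*The first term equals $B(s,s)+O(\|s\|^3)$ and depends on neither $W$ nor $\mu$.*

*Proof.* Let $\delta=\|s\|$ and $a=P(x_0)s+d_0$. Then $a\in\mathcal H(x_0)$, and

$$
x_1-z=V(x_0)s+a,\qquad V(x_0)s=B(s,s)+O(\delta^3).
$$

We have $J(x_0)P(x_0)=J(x_0)$ and $\lambda_0=\mu\|Gs\|+O(\delta^2)$. Therefore

$$
\begin{aligned}
(G(x_0)+\lambda_0Q)a&=J(x_0)^TW\big(J(x_0)s-f(x_0)+f(z)\big)+\lambda_0QP(x_0)s\\
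&=\tfrac12J^TWf''(s,s)+\mu\|Gs\|Qs+O(\delta^3).
\end{aligned}
$$

Applying (4) at $x_0$ gives $a=a_2+O(\delta^3)$, where

$$
a_2=K_0\big(\tfrac12J^TWf''(s,s)+\mu\|Gs\|Qs\big)\in\mathcal H .
$$

By Lemma 4, $Va=-B(s,a_2)+O(\delta^4)$.

Now $x_1-z=O(\delta^2)$. Apply (8) with $x_1$ as the starting point. The later iterates stay within $O(\delta^2)$ of $z$, and the later steps have total length $O(\delta^2)$. Lemma 4 gives $V(x_\infty-x_1)=O(\delta^4)$, and (3) gives $P(x_\infty-z)=O(\delta^4)$. Hence $x_\infty-z=V(x_1-z)+O(\delta^4)$, which is (9). ∎

### 4.3 Residuals beyond the stability threshold

Suppose that $\hat H$ is positive definite, and let $X$ be the solution set near $z$. For $y\in X$, define the *critical damping*

$$
\Lambda(y)=\inf\big\{\lambda\ge0\ \big|\ M(y,\lambda):=2(\hat G+\lambda\hat Q(y))-\hat H\ \text{ is positive definite}\big\}.
$$

The matrices $\hat G$ and $\hat H$ are the same at every $y\in X$. The linearized iteration at $y$ is stable for $\lambda>\Lambda(y)$.

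**Assumption 3.** The matrix $\hat H$ is positive definite, $0<\Lambda(z)<\infty$, and the null space of $M(z,\Lambda(z))$ has dimension one.

Let $e$ span this null space. Then $e^T\hat Qe>0$, since otherwise $M(z,\lambda)$ would never be positive definite. The implicit function theorem, applied to the smallest eigenvalue of $M$, shows that $\Lambda$ is smooth on $X$ near $z$. We can also choose a smooth null vector $e(y)$ of $M(y,\Lambda(y))$.

Differentiating $e^TMe=0$ along $X$ and using Lemma 3(b), we obtain

$$
2B_y(Ye,Ye)=-\frac{e^T\hat Qe}{\Lambda}\operatorname{grad}\Lambda(y). \tag{10}
$$

Here all quantities are evaluated at $y$, and the gradient is taken on $X$ in the metric $Q$.

With vanishing damping, the solutions near $z$ are unstable. We show that the resulting oscillation moves the iterates along $X$ toward a minimizer of $\Lambda$. The same mechanism was established for normalized gradient descent by Arora, Li and Panigrahi [2].

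**Theorem 3.** *Let Assumption 3 hold, and let $z$ be a local minimizer of $\Lambda$ on $X$ with positive definite Hessian. There is $\bar r\in\,]0,1]$, with $\bar r=1$ if $q=1$, such that the following holds for each $r\in\,]0,\bar r]$.*

*Normalize $e(y)$ by $\|\eta'(y)^T\hat He(y)\|^r=\Lambda(y)$. There are $\rho,\kappa,C>0$ such that, for all small $\varepsilon>0$, the iteration with $\lambda_k=(\|\nabla\phi(x_k)\|/\varepsilon)^r$, started at*

$$
x_0=y_0+\varepsilon Y(y_0)u,\qquad y_0\in X,\quad\|y_0-z\|\le\rho,\quad\|u-e(y_0)\|\le\kappa,
$$

*does not converge and satisfies $\limsup_k\|x_k-z\|\le C\varepsilon$.*

The starting point is within $O(\varepsilon)$ of its solution of minimal seminorm, which is $y_0$. The iterates nevertheless end within $O(\varepsilon)$ of $z$, and $\rho$ does not depend on $\varepsilon$.

*Proof.* Write $\hat T(y,\lambda)=I-(\hat G+\lambda\hat Q(y))^{-1}\hat H$, and define

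$$
\Theta_y(u)=-\hat T\big(y,\|\eta'(y)^T\hat Hu\|^r\big)u .
$$

This map is odd, and it fixes $e(y)$.

At $y=z$, put $A=\hat G+\Lambda\hat Q$, so that $A^{-1}\hat He=2e$. Let $\ell$ be the gradient of $\log\|\eta'^T\hat Hu\|$ at $u=e$. Then $\ell^Te=1$, and $e\ell^T$ does not depend on the length of $e$. Differentiation gives

$$
\Theta_z'(e)=-\hat T(z,\Lambda)-2r\Lambda A^{-1}\hat Q\,e\ell^T .
$$

The first matrix has the simple eigenvalue $1$, with left eigenvector $e^TA$. Its other eigenvalues lie in $]-1,1[$. The second matrix moves the eigenvalue $1$ to

$$
1-2r\Lambda\,\frac{e^T\hat Qe}{e^TAe}+O(r^2).
$$

Hence the spectral radius of $\Theta_z'(e)$ is below $1$ for small $r>0$. If $q=1$, there is no remainder, and this holds for all $r\in\,]0,1]$. Fix such an $r$. In a suitable norm, $\|\Theta_y'(u)\|\le\theta<1$ for $(y,u)$ near $(z,e(z))$.

For $x$ near $z$, let $\pi(x)$ be the nearby point of $X$ with $x-\pi(x)\in\mathcal H(\pi(x))$. The map $\pi$ is smooth, and $\pi'(y)=V(y)$ for $y\in X$. Put

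$$
y_k=\pi(x_k),\qquad u_k=(-1)^k\eta(x_k)/\varepsilon,\qquad Y_k=Y(y_k).
$$

While $(y_k,u_k)$ is near $(z,e(z))$, formula (5) gives

$$
\begin{aligned}
x_k-y_k&=(-1)^k\varepsilon Y_ku_k+O(\varepsilon^2),\\
d_k&=-(-1)^k\varepsilon Y_k\big(u_k+\Theta_{y_k}(u_k)\big)+O(\varepsilon^2),\\
u_{k+1}&=\Theta_{y_k}(u_k)+O(\varepsilon).
\end{aligned}
$$

We have $\pi(x_k+P(y_k)d_k)=y_k$, and $\pi'=V(y_k)+O(\varepsilon)$ within $O(\varepsilon)$ of $y_k$. Lemma 4 at $y_k$ therefore yields

$$
y_{k+1}=y_k+\varepsilon^2B_{y_k}\big(Y_ku_k,\,Y_k(u_k+\Theta_{y_k}(u_k))\big)+O(\varepsilon^3).
$$

Let $a_k=\|u_k-e(y_k)\|$ and $\rho_k=\|L(y_k-z)\|$. By (10),

$$
y_{k+1}=y_k-\varepsilon^2\gamma(y_k)\operatorname{grad}\Lambda(y_k)+O\big(\varepsilon^2(a_k+\varepsilon)\big),
$$

where $\gamma=e^T\hat Qe/\Lambda>0$. Near the nondegenerate minimizer $z$, we have $\operatorname{grad}\Lambda(y)=O(\|y-z\|)$ and $(y-z)^TQ\operatorname{grad}\Lambda(y)\ge c\|L(y-z)\|^2$. Hence there are $c_0,C_0>0$ with

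$$
a_{k+1}\le\theta a_k+C_0\varepsilon,\qquad
\rho_{k+1}\le(1-c_0\varepsilon^2)\rho_k+C_0\varepsilon^2(a_k+\varepsilon).
$$

Choose $\bar\rho$ small, and then a small $\bar a\le c_0\bar\rho/(2C_0)$. For small $\varepsilon$, the region $\{\rho_k\le\bar\rho,\ a_k\le\bar a\}$ is invariant. It contains the starting points in the statement if $\rho$ and $\kappa$ are small.

The two inequalities give $\limsup a_k=O(\varepsilon)$ and then $\limsup\rho_k=O(\varepsilon)$. With (3), this proves the bound. The sequence does not converge, because $\eta(x_k)=(-1)^k\varepsilon u_k$ and $u_k$ stays near $e(z)\ne0$. ∎

## 5 Global classification

We now determine the models whose selection tensor vanishes. For $L=I$, the geometric part of the argument is close to results on transnormal maps by Wang [18] and Alexandrino [1]. We give a direct proof that also covers the degenerate metric $L^TL$.

**Theorem 4.** *Under Assumptions 1 and 2, $B_x=0$ on $\Omega$ if and only if the model is isoparametric with respect to $L$. If $\Omega=\mathbb R^n$, this happens if and only if $L\mathcal N(J(x))$ does not depend on $x$.*

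*Proof.* Parallel submanifolds have the same tangent space at corresponding points. So, for an isoparametric model, $\mathcal H(z+u)=\mathcal H(z)$ for small $u\in\mathcal H(z)$. Differentiating $V(z+tu)v=0$, with $v\in\mathcal H(z)$, gives $B_z=0$.

Conversely, suppose that $B_x=0$ on $\Omega$. Let $N$ be a small connected piece of the level set through $z\in\Omega$. By Assumption 2, $L$ embeds $N$ in $\mathbb R^p$.

*Step 1: the images of the level sets are parallel.* By Lemma 3(d), near $z$ the space $\mathcal H(x)$ depends only on $Lx$. Hence $L\mathcal V(x)$ defines a distribution near $Lz$. The images of the level sets are integral manifolds of it, so they form a foliation. By Lemma 3(d) again, its tangent spaces are constant along its normal lines.

Take a submersion that defines this foliation, and let $\xi_1,\dots,\xi_c$ be the normal fields that it maps to the coordinate vectors. For a tangent field $Z$, the bracket $\partial_Z\xi_j-\partial_{\xi_j}Z$ is tangent. The vector $\partial_{\xi_j}Z$ is tangent too. Therefore each $\xi_j$ is parallel along $L(N)$.

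For $y\in N$ and $a\in\mathbb R^c$, put $\xi_a(y)=\sum_ja_j\xi_j(Ly)$, and let $\mathcal S_a(y)$ be its shape operator. With $L^+$ the pseudoinverse of $L$, define

$$
\Xi(y,a,\zeta)=y+L^+\xi_a(y)+\zeta,\qquad \zeta\in\mathcal N(L).
$$

For fixed $y$, this is an affine isomorphism onto $y+\mathcal H(y)$. For $v\in\mathcal V(y)$,

$$
L\,\partial_y\Xi\,v=(I-\mathcal S_a(y))Lv\in L\mathcal V(y). \tag{11}
$$

Whenever $\Xi\in\Omega$, Lemma 3(d) gives $L\mathcal V(\Xi)=L\mathcal V(y)$. Thus, for small $a$, the parallel submanifolds of $L(N)$ are leaves of the foliation.

*Step 2: if $\Xi(y,a,\zeta)\in\Omega$, then $I-\mathcal S_a(y)$ is invertible.* Suppose that $(I-\mathcal S_a(y))Lv=0$ with $v\in\mathcal V(y)$. By (11), $\partial_y\Xi\,v\in\mathcal N(L)$. We can therefore choose a curve $(y(t),a,\zeta(t))$ with $\dot y(0)=v$ along which $\dot\Xi(0)=0$.

The normal space $L\mathcal H(y(t))=L\mathcal H(\Xi(t))$ then has zero derivative at $t=0$. So the derivative of $\xi_a(y(t))$ has no tangential part, that is, $\mathcal S_a(y)Lv=0$. It follows that $Lv=0$.

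*Step 3: membership in $\Omega$ can be transported along $N$.* Let $\Phi=f\circ\Xi$. By Lemma 3(d), $\Xi\in\Omega$ if and only if $\partial_{(a,\zeta)}\Phi$ has rank $q$.

If $\Xi\in\Omega$, then (11) gives $\partial_y\Xi\,v\in\mathcal V(\Xi)+\mathcal N(L)$. Hence the range of $\partial_y\Phi$ lies in the range of $\partial_\zeta\Phi$. The map $\partial_\zeta\Phi$ is injective everywhere by Assumption 2, and $\Omega$ is dense in each $y+\mathcal H(y)$. The inclusion of ranges therefore holds for all $(y,a,\zeta)$.

Given a smooth curve $y(t)$ in $N$, the equation $\partial_\zeta\Phi\,\dot\zeta=-\partial_y\Phi\,\dot y$ is thus a smooth differential equation for $\zeta$, with parameter $a$. On any bounded set and for small $t$, it defines local diffeomorphisms $(a,\zeta)\mapsto(a,\zeta(t))$ with

$$
\Phi(y(t),a,\zeta(t))=\Phi(y(0),a,\zeta).
$$

These preserve the rank of $\partial_{(a,\zeta)}\Phi$, and hence the property $\Xi\in\Omega$.

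*Step 4: the principal curvatures are constant.* Fix $a$, and let $\kappa(t)$ be the $j$-th smallest eigenvalue of $\mathcal S_a(y(t))$. Suppose that $\kappa(0)\ne0$. For small $t$, Step 2 gives $\Xi(y(t),a/\kappa(t),\zeta)\notin\Omega$ for every $\zeta$. By Step 3,

$$
\Xi(y(0),a/\kappa(t),0)\notin\Omega .
$$

The line $\tau\mapsto\Xi(y(0),\tau a,0)$ passes through $y(0)\in\Omega$. By analyticity, it leaves $\Omega$ only at a discrete set of values of $\tau$. Hence $\kappa(t)$ is constant for small $t$.

A continuous function on an interval that is locally constant wherever it is nonzero is constant. So $L(N)$ is isoparametric.

Finally, let $\Omega=\mathbb R^n$. By Step 2, $I-\tau\mathcal S_a$ is invertible for every real $\tau$. Since $\mathcal S_a$ is symmetric, it is zero. The leaves are then parallel affine subspaces, so $L\mathcal V(x)$ is locally constant, and hence constant. Conversely, if $L\mathcal V(x)$ is constant, so is $\mathcal H(x)$, and $B_x=0$. ∎

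**Remark 2.** The same description holds if the level sets are affine in some open subset of $\Omega$, as they are under the tangential cone condition [8]. Indeed, if $B_x=0$ on $\Omega$, Step 1 shows that $L\mathcal V(x)$ is constant on an open set. Lemma 1 extends this to $\Omega$.

**Remark 3.** The following known facts describe the isoparametric class. They are not used in our proofs. Every isoparametric submanifold is an open part of a product of an affine subspace and irreducible compact isoparametric submanifolds [3, 16]. In the affine space that it spans, an irreducible compact factor is

- a sphere, in codimension one;
- an isoparametric hypersurface of a sphere, in codimension two;
- a principal orbit of the isotropy representation of a symmetric space, in higher codimension [17].

Each isoparametric family consists of level sets of a polynomial map [16].

For isoparametric models, selection does not require a small residual or a nearby starting point.

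**Proposition 1.** *Let the model be isoparametric with respect to $L$, and let $x_0\in\Omega$. For arbitrary $b$, $W$, $\lambda_k>0$ and $\alpha_k$, all iterates of (2) lie in $x_0+\mathcal H(x_0)$. Every limit point $z\in\Omega$ is a critical point of $\|L(x-x_0)\|^2$ on $\{x\mid f(x)=f(z)\}$. It is a strict local minimizer if the segment from $x_0$ to $z$ lies in $\Omega$.*

*Proof.* By Lemmas 2 and 3(d), the LMMSS direction belongs to $\mathcal H(x_0)$ at every point of $(x_0+\mathcal H(x_0))\cap\Omega$. For fixed $\lambda>0$, the direction is continuous on $\mathbb R^n$. The inclusion therefore holds on the whole affine subspace, which proves the first claim.

It follows that $x_0-z\in\mathcal H(x_0)=\mathcal H(z)$. This is the critical point condition.

On the image of the level set under $L$, the Hessian of $\frac12\|\cdot-Lx_0\|^2$ at $Lz$ is $I-\mathcal S_\xi$, where $\xi=L(x_0-z)$. If the segment lies in $\Omega$, Step 2 above shows that $I-t\mathcal S_\xi$ is invertible for $t\in[0,1]$. Hence $I-\mathcal S_\xi$ is positive definite. ∎

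We can now prove the main result. We say that the selection error *has order $j$* if $\|x_\infty-z\|/\delta^j$ has a finite positive limit as $\delta\downarrow0$.

**Theorem 5.** *Let Assumptions 1 and 2 hold. For $z\in\Omega$ and a unit vector $v\in\mathcal H(z)$, let $x_\infty$ be the limit of the pure LMMSS iteration with*

$$
b=f(z),\qquad x_0=z+\delta v,\qquad \lambda_k=\mu\|\nabla\phi(x_k)\|,\quad\mu>0 .
$$

*Exactly one of the following cases occurs.*

*(a) The model is not equidistant. For almost every $z$ and $v$, and for all $W$ and $\mu$, the selection error has order $2$.*

*(b) The model is equidistant but not isoparametric. The selection error is always $O(\delta^3)$. For almost every $z$ and $W$, every $\mu$, and almost every $v$, it has order $3$.*

*(c) The model is isoparametric. Then $x_\infty=z$ for all small $\delta$.*

*In cases (a) and (b), for almost every $z$, $W$ and $v$, any two different values of $\mu$ give different limits for all small $\delta$. In these two cases, the iteration with any constant damping $\lambda>0$ has selection error of order $2$ for almost every $z$, $W$ and $v$.*

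*Proof.* By Theorem 4, an isoparametric model is equidistant. The three cases are therefore exclusive and exhaustive.

(a) By Lemma 1, the symmetric part of $B_z$ is nonzero for almost every $z$. For such $z$, we have $B(v,v)\ne0$ for almost every $v$. The claim follows from (9).

(b) By Lemma 3(c), the first term of (9) vanishes. Thus $x_\infty-z=-\delta^3\psi(v)+O(\delta^4)$, where

$$
\psi(v)=\tfrac12B\big(v,K_0J^TWf''(v,v)\big)+\mu\|Gv\|\,B(v,K_0Qv).
$$

By Theorem 4 and Lemma 1, $B_z\ne0$ for almost every $z$. The first term of $\psi$ is odd in $v$, and the second is even. By Lemma 5, the second is not identically zero for almost every $W$. For these $z$ and $W$, the function $\psi$ is not identically zero, whatever $\mu$ is.

A nonzero skew bilinear map requires $q\ge2$, so the unit sphere of $\mathcal H$ is connected. The function $\psi$ is analytic on it, because $Gv\ne0$ there. Hence $\psi(v)\ne0$ for almost every $v$.

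(c) By Proposition 1 and Lemma 3(d), $x_\infty-z\in\mathcal H(z)$. Since $f(x_\infty)=f(z)$, estimate (3) forces $x_\infty=z$ for small $\delta$.

In cases (a) and (b), $B_z\ne0$ almost everywhere. By (9), the limits for $\mu$ and $\mu'$ differ by

$$
(\mu'-\mu)\,\delta^3\|Gv\|\,B(v,K_0Qv)+O(\delta^4).
$$

By Lemma 5, the coefficient is nonzero for almost every $W$ and $v$.

For constant damping, (4) gives $T=\lambda K_\lambda Q$, whose eigenvalues lie in $[0,1[$. By Theorem 1, $E$ vanishes identically only if $\lambda B(s,K_\lambda Qs)=B(s,s)$ for all $s$. Lemma 5 excludes this for almost every $W$. ∎

**Remark 4.** Suppose that some penalty has the LMMSS limit as its unique minimizer among nearby solutions, for all weights, attainable data and nearby starting points. It may depend on $x_0$, $b$, $W$ and $L$, but not on $\mu$. Then the limit is independent of $\mu$. By Theorem 5, the model is isoparametric, and the penalty selects the same point as $\|L(x-x_0)\|$.

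**Remark 5.** The classification also applies to the Landweber iteration with a small constant step $\alpha$. Its steps lie in $\mathcal H(x)$ for $L=I$, and for zero residual the proof of Theorem 1 applies with $T=I-\alpha G$. If $E=0$ for all weights, then $B(s,Gs)=0$ for all $W$ and $s$. This gives $(\nabla f_i^Ts)\,B(s,\nabla f_i)=0$ for all $i$, and hence $B=0$. The converse follows as in Proposition 1.

## 6 Illustrative examples

**Example 1.** (Order 2, and a large residual.) Let $f(x)=x_1x_2$ and $L=I$. Then $JJ^T=\|x\|^2$ varies along the hyperbolas $x_1x_2=b$, so case (a) applies. The gradient flow conserves $x_1^2-x_2^2$. A step $x\mapsto x-t(x_2,x_1)^T$ multiplies this quantity by $1-t^2$.

Now put $\eta=x_1x_2-1$, $f=(\eta,\eta^2)^T$, $b=(0,-1)^T$ and $W=I$. Here $\hat G=1$, $\hat H=3$ and $\hat Q=\|x\|^{-2}$, so $\Lambda(y)=\|y\|^2/2$. Theorem 3 applies with $r=1$ at $z=(1,1)^T$. Iterates started as in that theorem, next to another nearby solution, travel along the hyperbola and end up oscillating around $(1,1)^T$.

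**Example 2.** (Order 3.) Identify $\mathbb R^4$ with $\mathbb C^2$, take $L=I$, and consider the Hopf map

$$
f(x)=\big(|x_1|^2-|x_2|^2,\ 2\operatorname{Re}x_1\bar x_2,\ 2\operatorname{Im}x_1\bar x_2\big)^T .
$$

Here $\mathcal V(x)$ is spanned by $ix$, and

$$
B_x(u,v)=\frac{\operatorname{Re}\langle v,iu\rangle}{\|x\|^2}\,ix .
$$

This tensor is skew and nonzero, so case (b) applies.

The weights $W=I$ are exceptional. A unitary change of variables rotates the values of $f$, and one can be chosen that makes both $z$ and $s\in\mathcal H(z)$ real. The iterates then remain real. The only real solutions are $\pm z$, so $x_\infty=z$ for small $s$. Thus "almost every $W$" in Theorem 5 cannot be replaced by "every $W$".

**Example 3.** (Exact selection without the null-space condition.) On symmetric $N\times N$ matrices with the Frobenius norm, let $f_j(X)=\operatorname{tr}X^j$ for $j=1,\dots,N$, and take $L=I$. The set $\Omega$ consists of the matrices with distinct eigenvalues, and $\mathcal H(X)$ consists of the symmetric matrices that commute with $X$. This space is constant along itself, so case (c) applies, although $\mathcal N(J(X))$ varies. Radial models, such as [6, Example 1] with $L=I$, also belong to case (c).

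**Example 4.** (Singular scaling can restore exactness.) Let $f(x)=(x_1+g(x_2,x_3),\,x_2)^T$, where $g$ is any analytic function, and let $Lx=(x_2,x_3)^T$. Then $L\mathcal N(J(x))$ is spanned by $(0,1)^T$ for every $x$, and selection is exact. With $L=I$ and $g=x_3^2$, the matrix $JJ^T=\operatorname{diag}(1+4x_3^2,1)$ varies along the level sets. The same model then falls in case (a).

**Example 5.** (Maximal rank is needed.) In [6, Example 3], $L=[1\ \ 0]$ and $\phi=\frac12(\frac1{81}+x_2^2)$. The rank of $J$ drops on the solution set $\{x_2=0\}$. The first row of (2) reads

$$
\big(\tfrac1{81}+x_2^2+\lambda\big)d_1+\tfrac19d_2=0 .
$$

For constant $\lambda>1/81$ and a small initial value $x_2=\delta$, the second coordinate converges linearly to zero. The first coordinate changes in total by $9\delta/(1+81\lambda)+O(\delta^3)$. The solution of minimal seminorm leaves it unchanged, so here the selection error has order $1$.

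## 7 Final remarks

At solutions of maximal rank, the limit of LMMSS is governed by the selection tensor. Below the stability threshold, the limit agrees with the solution of minimal seminorm to first order. It agrees exactly, for all weights, only when $L$ maps the level sets onto an isoparametric family. For other models, exact minimality in general requires a modified step, such as those in [5, 13].

Three questions remain open. We have not analyzed solutions at which the rank drops, and Example 5 shows that they behave differently. We have not classified the models that are exact for one fixed weight matrix, and Example 2 shows that this class is larger. Finally, Theorem 3 covers starting points near the oscillating orbit, and for $q>1$ it requires a small exponent $r$. We do not know whether its conclusion holds for almost every nearby starting point.
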